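# A Short Proof of the Regret Bound for Active Learning With Contextual Experts

Claude

*Autonomous unpublished manuscript*

***Abstract*— In active stream mining, a learner uses the context of each image to select a classifier, and pays a cost $c$ for every label it observes. Tekin and van der Schaar proved that their algorithm UPCE has regret $\tilde O(c^{1/3}T^{(2\alpha+D)/(3\alpha+D)})$ when the accuracies are $\alpha$-Hölder functions of a $D$-dimensional context. We give a short, elementary proof of their theorem. The algorithm, parameters and assumptions are unchanged, and every term of our bound is at most the corresponding term of theirs. The proof has one lemma, which follows from $e^u\le 1+u+u^2$ for $|u|\le 1$ and the convexity of the exponential. It uses no confidence intervals and quotes no concentration inequality. The same lemma gives the regret bound for their adaptive algorithm APCE.**

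***Index Terms*— Stream mining, active learning, contextual experts, regret bounds.**

## I. Introduction

A system that classifies a stream of images may have several classifiers available, each accurate on a different kind of image. Metadata, called the context, helps it choose among them. Learning which classifier suits which context requires true labels, and these can be expensive: in medical diagnosis, a label may require a biopsy.

Tekin and van der Schaar [1] formalized this problem and proposed *Uniformly Partitioned Contextual Experts* (UPCE). Their main result [1, Theorem 1] is an explicit sublinear bound on its regret. Their proof separates suboptimal from near-optimal classifiers by a time-varying threshold, and bounds three kinds of regret in three lemmas. It compares the observed rewards with two artificial i.i.d. processes, and ends by tuning the threshold under a constraint.

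We prove the theorem without showing that any estimated accuracy is close to the truth. The probability that a classifier leads decays exponentially in its accuracy gap, and one application of Jensen's inequality turns this into a bound on the expected gap of the leader. The resulting proof has the following features:

- All classifiers are treated alike, with no threshold between good and bad ones.
- There are no auxiliary processes, good events or failure probabilities to sum.
- There is nothing to tune. The rule by which UPCE declines a label is exactly the last inequality that the lemma needs.
- The bound improves. With $n_c$ classifiers, a term of order $n_c2^DT^{D/(3\alpha+D)}$ becomes $n_c-1$.

Section II reviews earlier work and Section III sets up the model. Section IV contains the whole proof. Section V applies the lemma to the adaptive algorithm, Section VI discusses the scope of the argument, and Section VII concludes.

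## II. Related Work

### A. Related Work on Partitioning the Context Space

The model, both algorithms and the count of labels used below are from [1]. We know of no other proof of its main theorem. Its lemmas are proved in an online appendix, and our description of that analysis relies on the journal text. Artificial best and worst processes also appear in [2]. Tekin, Yoon and van der Schaar [3] analyze an index policy on a uniform partition when labels are free. They bound the regret conditionally on the contexts, as we do.

### B. Related Work on Costly Labels

Label efficient prediction without contexts is studied in [4]. Song [5] treats contextual bandits with query costs, and Cai and Kandasamy [6] treat cost-aware labeling for regression. The last two papers concern other algorithms and argue through confidence intervals.

That method, the "clean event" technique of [7], can also be applied to UPCE. It needs Hoeffding's inequality, a union bound, separate estimates on the clean event and its complement, and a sum of failure probabilities. Lemma 1 below replaces all of these, and its proof is about as long as that of Hoeffding's inequality alone.

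### C. Related Work on Selecting the Empirical Best

Lemma 1 is a variant of the classical $\sqrt{(\log n)/N}$ bound for choosing the empirically best of $n$ options from $N$ samples; see, for example, Manski and Tetenov [8]. Its ingredients are not new. The exponential moment is Chernoff's method [9]. The use of Jensen's inequality comes from the standard bound on an expected maximum [10, Sec. 2.5], and Russo and Zou [11] give an entropy form of such bounds. Charging each exploitation step the expected error of an empirical maximizer is the idea behind the analysis of Epoch-Greedy [12].

Our contribution is the reduction of the theorem of [1], with its constants, to one such estimate. We prove the estimate directly for uncentered reward differences, so that the variation of the contexts and the sampling noise are handled in one line.

## III. Problem Formulation

We recall the model of [1].

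### A. System Model

The learner has a set $\mathcal F$ of $n_c$ classifiers. In slot $t=1,\dots,T$, an image arrives with a context $x(t)\in[0,1]^D$. Using the context and its past observations, the learner selects a classifier $a(t)\in\mathcal F$ and follows its prediction. It then either buys the label at cost $c>0$, in which case $q(t)=1$ and the slot is *labeled*, or declines, in which case $q(t)=0$.

Let $r_f(t)$ be $1$ if classifier $f$ is correct in slot $t$, and $0$ otherwise. A label reveals $r_f(t)$ for every $f$.

### B. Contexts and Accuracies

Images, contexts and labels are drawn from a fixed joint distribution, independently across slots. Let $\pi_f(x)$ be the probability that $f$ is correct given context $x$.

Throughout, we condition on the sequence of contexts. The vectors $(r_f(t))_{f\in\mathcal F}$ are then independent across $t$, and $\mathrm E[r_f(t)]=\pi_f(x(t))$. Within a slot, the classifiers may be arbitrarily dependent. Our bounds hold for every sequence of contexts, and hence also on average.

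*Assumption 1:* For some $L,\alpha>0$, every $f\in\mathcal F$ and all contexts $x,x'$ satisfy $|\pi_f(x)-\pi_f(x')|\le L\|x-x'\|^\alpha$, where $\|\cdot\|$ is the Euclidean norm.

In particular, $\pi_f$ varies by at most $LD^{\alpha/2}w^\alpha$ on a hypercube of edge length $w$.

### C. The Benchmark and the Regret

The benchmark follows a most accurate classifier for each context and buys no labels. Define the *gap*

$$\Delta_f(t):=\max_{g\in\mathcal F}\pi_g(x(t))-\pi_f(x(t))\in[0,1].$$

The regret is

$$R(T):=\sum_{t=1}^T\Big(\max_{g\in\mathcal F}\pi_g(x(t))-\mathrm E\big[r_{a(t)}(t)-c\,q(t)\big]\Big)=\sum_{t=1}^T\mathrm E\big[\Delta_{a(t)}(t)+c\,q(t)\big]. \tag{1}$$

The second equality holds because $a(t)$ is independent of the rewards of slot $t$.

## IV. Uniformly Partitioned Contextual Experts

Put

$$\gamma:=\frac1{3\alpha+D},\qquad \kappa:=\frac{2\alpha+D}{3\alpha+D}=1-\alpha\gamma .$$

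With the parameters of [1, Theorem 1], UPCE divides $[0,1]^D$ into $m_T^D$ equal hypercubes, where $m_T=\lceil T^\gamma\rceil$. It uses the nondecreasing control function

$$G(t):=c^{-2/3}\,t^{2\alpha\gamma}\log t,$$

which is written $D(t)$ in [1]. Here $\log$ is the natural logarithm.

Let $\mathcal I(t)$ be the set of labeled slots before $t$ whose contexts lie in the same hypercube as $x(t)$. In slot $t$, UPCE does the following.

1. It selects a classifier $a(t)$ that maximizes $\sum_{\tau\in\mathcal I(t)}r_f(\tau)$, that is, one with the highest sample mean accuracy. Ties may be broken using the past and independent randomness.
2. It buys the label if and only if $|\mathcal I(t)|\le G(t)$.

Rule 2 never looks at a reward. By induction on $t$, the contexts therefore determine every $q(t)$ and $\mathcal I(t)$, so *these are not random*.

### A. Regret Bound for UPCE

We first bound the regret of a single slot.

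*Lemma 1:* Let $t\ge n_c$, $\epsilon\ge0$ and $\delta>0$. Let $\mathcal I$ be a nonrandom set of $N>\delta^{-2}\log t$ slots before $t$, such that $|\pi_f(x(\tau))-\pi_f(x(t))|\le\epsilon$ for all $\tau\in\mathcal I$ and $f\in\mathcal F$. If $a$ maximizes $\sum_{\tau\in\mathcal I}r_f(\tau)$ over $f\in\mathcal F$, then

$$\mathrm E[\Delta_a(t)]\le2\epsilon+2\delta .$$

*Proof:* Gaps are at most $1$, so we may assume $\delta\le1$. Fix a classifier $g$ with $\Delta_g(t)=0$, and put $h_f:=\Delta_f(t)-2\epsilon-\delta$.

For $\tau\in\mathcal I$, the difference $X_{f,\tau}:=r_f(\tau)-r_g(\tau)$ lies in $[-1,1]$ and has mean at most $2\epsilon-\Delta_f(t)$. Since $e^u\le1+u+u^2$ for $|u|\le1$,

$$\mathrm E\big[e^{\delta X_{f,\tau}}\big]\le1+\delta\big(2\epsilon-\Delta_f(t)\big)+\delta^2=1-\delta h_f\le e^{-\delta h_f}.$$

If $a=f$, then $\sum_{\tau\in\mathcal I}X_{f,\tau}\ge0$. By independence across slots,

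$$\mathrm P(a=f)\le\mathrm E\Big[\prod_{\tau\in\mathcal I}e^{\delta X_{f,\tau}}\Big]\le e^{-N\delta h_f}.$$

Jensen's inequality now gives

$$e^{N\delta\,\mathrm E[h_a]}\le\sum_{f\in\mathcal F}\mathrm P(a=f)\,e^{N\delta h_f}\le n_c\le t<e^{N\delta^2}. \tag{2}$$

Hence $\mathrm E[h_a]<\delta$, which proves the claim. ∎

The theorem follows by adding up the slots.

*Theorem 1:* For every $T\ge1$ and every sequence of contexts, UPCE satisfies

$$R(T)\le n_c-1+(c+1)2^DT^{\gamma D}+T^\kappa\Big(2LD^{\alpha/2}+\frac{2c^{1/3}}{\kappa}+(c^{1/3}+c^{-2/3})2^D\log T\Big). \tag{3}$$

*Proof:* There are $m_T^D\le2^DT^{\gamma D}$ hypercubes, and by rule 2 each has at most $G(T)+1$ labeled slots. A labeled slot contributes at most $c+1$ to (1). The labeled slots therefore contribute at most

$$(c+1)2^DT^{\gamma D}\big(G(T)+1\big)=(c^{1/3}+c^{-2/3})2^DT^\kappa\log T+(c+1)2^DT^{\gamma D}.$$

The unlabeled slots $t<n_c$ contribute at most $n_c-1$.

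In any other unlabeled slot we have $t\ge n_c$ and $|\mathcal I(t)|>G(t)$. Thus Lemma 1 applies to $\mathcal I(t)$ with $\epsilon=LD^{\alpha/2}T^{-\alpha\gamma}$ and $\delta=c^{1/3}t^{-\alpha\gamma}$. Since $\sum_{t=1}^Tt^{-\alpha\gamma}\le\int_0^Tu^{-\alpha\gamma}\,du=T^\kappa/\kappa$, these slots contribute at most

$$2LD^{\alpha/2}T^\kappa+2c^{1/3}T^\kappa/\kappa .$$

The three contributions add up to (3). ∎

*Remark 1:* With $\beta_2=\sum_{t\ge1}t^{-2}$, the bound of [1, Theorem 1] is

$$T^{\gamma D}\big(n_c\beta_22^{D+1}+(c+1)2^D\big)+T^\kappa\Big(\frac{2LD^{\alpha/2}+2c^{1/3}}{\kappa}+3LD^{\alpha/2}+(c^{1/3}+c^{-2/3})2^D\log T\Big).$$

In (3), the term $n_c\beta_22^{D+1}T^{\gamma D}$ is replaced by $n_c-1$, and the coefficient of $LD^{\alpha/2}T^\kappa$ falls from $3+2/\kappa$ to $2$. The other terms coincide. So (3) implies that theorem for all values of $T$, $c$, $L$, $\alpha$, $D$ and $n_c$.

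## V. Adaptively Partitioned Contextual Experts

The second algorithm of [1], APCE, refines its partition as contexts arrive. We take the parameters of [1, Theorem 2]. A hypercube of level $l$ has edge length $2^{-l}$, and at first only the level $0$ hypercube $[0,1]^D$ is active. Once a level $l$ hypercube has received at least $2^{3\alpha l}$ contexts since its activation, it is replaced by its $2^D$ children of level $l+1$.

APCE follows rules 1 and 2 with two changes. The set $\mathcal I(t)$ contains only the labeled slots of the current hypercube since its activation, and the control function at level $l$ is $c^{-2/3}2^{2\alpha l}\log t$. The contexts again determine the partition and all the sets $\mathcal I(t)$.

### A. Regret Bound for APCE

Let $K_l(T)$ be the number of level $l$ hypercubes activated by time $T$. A hypercube of level $l\ge1$ needs $2^{3\alpha(l-1)}$ arrivals to its parent, so $K_l(T)=0$ for $l>1+(\log_2T)/(3\alpha)$.

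*Theorem 2:* For every $T\ge1$ and every sequence of contexts, APCE satisfies

$$R(T)\le n_c-1+\sum_{l\ge0}K_l(T)\Big(2^{2\alpha l}\big(2LD^{\alpha/2}+2c^{1/3}+(c^{1/3}+c^{-2/3})\log T\big)+c+1\Big).$$

*Proof:* The unlabeled slots $t<n_c$ contribute at most $n_c-1$. Now fix a level $l$ hypercube. It has at most $c^{-2/3}2^{2\alpha l}\log T+1$ labeled slots, each contributing at most $c+1$.

The hypercube receives at most $\lceil2^{3\alpha l}\rceil$ contexts and the first is labeled, so it has at most $2^{3\alpha l}$ unlabeled slots. For those with $t\ge n_c$, apply Lemma 1 with $\epsilon=LD^{\alpha/2}2^{-\alpha l}$ and $\delta=c^{1/3}2^{-\alpha l}$. Together they contribute at most $2^{2\alpha l}(2LD^{\alpha/2}+2c^{1/3})$. Summing over the hypercubes gives the bound. ∎

*Remark 2:* The bound of [1, Theorem 2] has $5LD^{\alpha/2}$ in place of $2LD^{\alpha/2}$, and charges $2n_c\beta_2$ to every hypercube in place of a single $n_c-1$. Theorem 2 therefore implies it, provided that its sum, printed as starting at $l=1$, starts at $l=0$.

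The level $0$ term cannot be dropped. Take $D=\alpha=1$ and $T=3$, with $x(2)$ and $x(3)$ in different halves of $[0,1]$. APCE buys three labels, so $R(3)\ge3c$, while the terms with $l\ge1$ total $2c+O(c^{1/3})$ as $c\to\infty$.

## VI. Discussion

### A. Many Classifiers

If we stop the chain (2) at $n_c$, we obtain $\mathrm E[\Delta_a(t)]\le2\epsilon+\delta+\delta\log n_c/\log t$ for all $t\ge2$, without assuming $t\ge n_c$. Slot $1$ is always labeled. Hence (3) also holds with the term $n_c-1$ deleted and $2c^{1/3}/\kappa$ replaced by $(1+\log_2n_c)c^{1/3}/\kappa$. This version is logarithmic in the number of classifiers.

### B. Data-Dependent Control Functions

Lemma 1 requires the set $\mathcal I$ to be determined by the contexts. This holds for both algorithms in the model of [1]. It can fail if the contexts react to past rewards, or if the control function depends on estimated gaps, as suggested in [1, Sec. VII-C]. We make no claim about those variants.

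## VII. Conclusion

The regret bound for UPCE follows from a count of labels and one elementary inequality for the empirically best classifier. The argument recovers the theorem of [1] with smaller constants, and applies equally to the adaptive partition.
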